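# Identifying a Single-peaked Axis from Random Votes: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kraiczy & Elkind (2022) proved that, if votes are drawn independently from the uniform distribution over preferences single-peaked on an axis, or from a variant with a fixed skew $p\in(0,1/2]$, then $O(\log\frac1\delta)$ votes identify the axis with probability at least $1-\delta$, whatever the number of candidates. We give a short, self-contained proof, which consists of a direct comparison of two axes, one application of the Cauchy–Schwarz inequality, and a union bound. The resulting bound is explicit: in the uniform case, $5+\lceil\log_2\frac1\delta\rceil$ votes suffice. For at least three candidates and $\delta\le 1/2$, a refinement determines the required number of votes up to an additive 11, for every $p\in(0,1/2]$. The method also covers the random peak distribution.

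## 1. Introduction

A historian finds a box of ballots from a long-forgotten town election. Each ballot ranks all the candidates. She knows that the campaign turned on a single question, namely how much to spend on a new bridge, but no record survives of where each candidate stood. The handwriting is hard to decipher, so she would like to line up the candidates from one extreme to the other after reading as few ballots as possible.

If the ballots are single-peaked (Black, 1948), her task is to recover an axis from a sample of votes. One might expect a longer list of candidates to call for a larger sample. The main theorem of Kraiczy & Elkind (2022, Theorem 3.4) says otherwise: for the uniform distribution over single-peaked votes, and for each of its skewed variants, the sample size can be bounded in terms of the error probability alone. The purpose of this paper is to give a simpler proof of that theorem.

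### 1.1. Our Contribution

Let $p\in(0,1/2]$ be the skew parameter and let $q=1-p$. We show that $n\ge5$ independent votes fail to identify the axis with probability at most $q^{n-5}/(4pq)^2$ (Theorem 3.1). The argument is as follows. If a second axis explains the sample, then every voter ranks the stretch on which the two axes disagree above all other candidates. For one voter and one stretch this event has a binomial probability, and we add up the $n$-th powers of these probabilities. The complete proof is in Section 3.1, and it invokes no result from the literature on preferences or on random walks.

The remaining results are by-products. For at least three candidates and $\delta\le1/2$, the lower bound of Kraiczy and Elkind is within 11 votes of the truth, uniformly in $p$ (Section 3.2). For the random peak distribution, $2+\lceil\log_2\frac1\delta\rceil$ votes suffice (Section 3.3).

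### 1.2. Related Work

The only earlier proof we know of is that of Kraiczy & Elkind (2022). It starts from a formula of Doignon & Falmagne (1994) for the number of axes compatible with a profile. It then encodes four votes as random walks and verifies that their differences form a Markov chain. The origin is shown to be transient for this chain, using the series criterion for transience, the location of the binomial mode and Stirling's approximation. Finally, the success probability is amplified over independent groups of four votes.

We retain the series of powers of binomial probabilities from their Lemma 3.8, together with their device of bounding all factors but one and summing the last. However, we use this series to bound the failure probability of the whole sample directly. This removes the Markov chain, the transience criterion and the amplification. The other two imported tools, the counting formula and Stirling's approximation, are each replaced by an argument of a few lines.

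We claim no novelty for the statements of our two lemmas. Lemma 3.2 also follows from the formula of Doignon and Falmagne, and the idea of examining an axis from its ends inward is familiar from recognition algorithms (Doignon & Falmagne, 1994; Escoffier et al., 2008). The identity behind Lemma 3.4 goes back to de Moivre (see Diaconis & Zabell, 1991). Combining it with Cauchy–Schwarz is the standard way to bound the total influence of a monotone Boolean function (see, e.g., Garban & Steif, 2011, Proposition IV.5).

## 2. Preliminaries

Let $A$ be a set of $m$ candidates. A *vote* is a ranking of $A$, and a *profile* is a non-empty list of votes. A set $M\subseteq A$ is a *prefix* of a vote if the vote ranks all of $M$ above all of $A\setminus M$.

An *axis* is a linear order $a_1\lhd\dots\lhd a_m$ on $A$, which we read from left to right. Its *leaves* are $a_1$ and $a_m$, and its *intervals* are the sets $\{a_i,\dots,a_j\}$. We call an interval $M$ *proper* if $2\le|M|\le m-1$.

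A vote is *single-peaked* on $\lhd$ if, on each side of its top candidate, candidates farther from the top candidate are ranked lower. Equivalently, the vote has no *valley*: whenever $x\lhd y\lhd z$, it does not rank $y$ below both $x$ and $z$ (see Elkind et al., 2022, Proposition 3.3). We work with the second form. In particular, the last candidate in a single-peaked vote is a leaf.

A profile *identifies* $\lhd$ if the axes on which all of its votes are single-peaked are exactly $\lhd$ and its reverse.

## 3. Identification by Sampling Votes

Fix an axis $a_1\lhd\dots\lhd a_m$ and a distribution over the votes single-peaked on it. We write $f_n$ for the probability that $n$ independent votes from this distribution do not identify $\lhd$.

### 3.1. The Distributions $\mathcal U_p(\lhd)$

Let $p\in(0,1/2]$ and $q=1-p$. A vote from $\mathcal U_p(\lhd)$ is built from the bottom up, using independent tosses of a coin that shows heads with probability $p$. On heads, the lowest free position goes to the leftmost unranked candidate; on tails, it goes to the rightmost one. The case $p=1/2$ is the uniform distribution (Walsh, 2015).

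**Theorem 3.1.** *For every $m$, every $p\in(0,1/2]$ and every $n\ge5$, sampling from $\mathcal U_p(\lhd)$ gives*
$$f_n\le\frac{q^{\,n-5}}{(4pq)^2}.$$
*Hence, for every $\delta\in(0,1)$, a sample of*
$$5+\left\lceil\frac{\log\frac1\delta+2\log\frac1{4pq}}{\log\frac1q}\right\rceil$$
*votes identifies $\lhd$ with probability at least $1-\delta$. For fixed $p$, this number is $O(\log\frac1\delta)$, and it does not depend on $m$.*

The proof rests on two lemmas. The first describes what must happen when identification fails.

**Lemma 3.2.** *If a profile is single-peaked on $\lhd$ but does not identify it, then some proper interval of $\lhd$ is a prefix of every vote in the profile.*

*Proof.* Suppose the profile is also single-peaked on $\lhd'$, which is neither $\lhd$ nor its reverse. The last candidate of the first vote is a leaf of both axes. Reversing $\lhd'$ if necessary, we may assume that it lies at the same end of both.

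Write the two axes as lists, and delete their longest common initial segment $L$ and their longest common final segment $R$. What remains are two orderings of one set $M$, and they differ both in their first and in their last entries. Thus $|M|\ge2$. Since $L$ or $R$ is non-empty, $M$ is a proper interval of $\lhd$.

Take any vote in the profile, and let $y$ be its lowest-ranked member of $M$. On at least one of the two axes, $y$ is not the rightmost member of $M$. On that axis, $y$ has a better candidate to its right and all of $L$ to its left. As there is no valley, all of $L$ is ranked below $y$. Symmetrically, all of $R$ is ranked below $y$. So $M$ is a prefix of the vote. ∎

**Example 3.3.** For the axes $abcdef$ and $adcbef$ we get $L=(a)$, $R=(e,f)$ and $M=\{b,c,d\}$. Any vote that is single-peaked on both axes has $b,c,d$ in its top three positions.

The second lemma concerns the probability $b(t,k)=\binom tk p^kq^{t-k}$ of obtaining $k$ heads in $t$ tosses.

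**Lemma 3.4.** *For $t\ge1$ and $0\le k\le t$ we have $b(t,k)\le q$ and $b(t,k)^2\le\dfrac1{4pq(t+1)}$.*

*Proof.* Given the first $t-1$ tosses, at most one outcome of the last toss brings the number of heads to $k$. So $b(t,k)\le\max\{p,q\}=q$.

Now toss $t+1$ coins. Let $X_i$ be the indicator that toss $i$ is heads, let $S=\sum_iX_i$, and let $Y$ be the indicator of $S>k$. Switching $X_i$ from 0 to 1 raises $Y$ exactly when the other $t$ tosses contain $k$ heads. Therefore
$$\operatorname{Cov}(X_i,Y)=pq\,\bigl(\mathbb E[Y\mid X_i=1]-\mathbb E[Y\mid X_i=0]\bigr)=pq\,b(t,k).$$
Summing over $i$ and applying Cauchy–Schwarz, we get
$$\bigl((t+1)pq\,b(t,k)\bigr)^2=\operatorname{Cov}(S,Y)^2\le\operatorname{Var}(S)\operatorname{Var}(Y)\le(t+1)pq\cdot\tfrac14,$$
which is the second inequality. ∎

*Proof of Theorem 3.1.* A proper interval is obtained by removing the $k$ leftmost and the $t-k$ rightmost candidates, where $1\le t\le m-2$ and $0\le k\le t$. It is a prefix of a random vote exactly when the first $t$ tosses contain $k$ heads. It is therefore a prefix of all $n$ votes with probability $b(t,k)^n$. By Lemma 3.2, the union bound and $b(t,k)\le q$,
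$$f_n\le\sum_{t\ge1}\sum_{k=0}^t b(t,k)^n\le q^{\,n-5}\sum_{t\ge1}\sum_{k=0}^t b(t,k)^5.$$
Bound four of the five factors by Lemma 3.4, and use $\sum_k b(t,k)=1$ for the fifth:
$$\sum_{t\ge1}\sum_{k=0}^t b(t,k)^5\le\frac1{(4pq)^2}\sum_{t\ge1}\frac1{(t+1)^2}\le\frac1{(4pq)^2}.\tag{1}$$
This proves the bound on $f_n$. Solving $q^{n-5}/(4pq)^2\le\delta$ for $n$ gives the sample size. ∎

### 3.2. Tightness

The simplest way for identification to fail is for all votes to rank the same candidate last. Kraiczy & Elkind (2022, Proposition 3.9) derive their lower bound from this event. Treating it separately also sharpens the upper bound. Call an interval *inner* if it contains neither leaf.

**Proposition 3.5.** *Let $m\ge3$ and $n\ge1$, and consider any distribution over the votes single-peaked on $\lhd$. Let $r$ be the probability that a vote ranks $a_1$ last, and let $w(M)$ be the probability that $M$ is a prefix of a vote. Then*
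$$r^n+(1-r)^n\;\le\; f_n\;\le\; r^n+(1-r)^n+\sum_{M\text{ proper and inner}}w(M)^n.$$

*Proof.* All votes rank the same leaf last with probability $r^n+(1-r)^n$. In that case, moving this leaf to the opposite end of the axis creates no valley. As $m\ge3$, the other leaf is no longer a leaf, so the new axis is neither $\lhd$ nor its reverse. This gives the lower bound.

A proper interval that is not inner contains exactly one leaf. If it is a prefix of every vote, then every vote ranks the other leaf last. The upper bound now follows from Lemma 3.2 and the union bound. ∎

For $\mathcal U_p(\lhd)$ this yields the following bounds.

**Theorem 3.6.** *For $m\ge3$, $p\in(0,1/2]$ and $n\ge5$, sampling from $\mathcal U_p(\lhd)$ gives*
$$p^n+q^n\le f_n\le p^n+q^n+\frac{2^{5-n}}{(4pq)^2}.$$

*Proof.* Apply Proposition 3.5 with $r=p$. Inner intervals correspond to pairs $(t,k)$ with $0<k<t$, and for these
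$$\frac{b(t,k)^2}{b(t,k-1)\,b(t,k+1)}=\frac{k+1}{k}\cdot\frac{t-k+1}{t-k}\le4.$$
By the AM–GM inequality, $b(t,k)\le b(t,k-1)+b(t,k+1)\le1-b(t,k)$. Hence $b(t,k)\le1/2$, so $b(t,k)^n\le2^{5-n}b(t,k)^5$, and (1) completes the proof. ∎

A short calculation, given in the appendix, turns this into a statement about sample size.

**Corollary 3.7.** *Let $m\ge3$, $p\in(0,1/2]$ and $\delta\in(0,1/2]$, and put $n_0=\lceil\log\frac1\delta/\log\frac1q\rceil$. The least number of votes from $\mathcal U_p(\lhd)$ that identifies $\lhd$ with probability at least $1-\delta$ lies between $n_0$ and $n_0+11$.*

This agrees with the experiments of Kraiczy & Elkind (2022, Section 3.2), in which $n_0$ votes were nearly sufficient and the sample size grew like $1/(pq)$.

### 3.3. Sampling from $\mathcal{RP}(\lhd)$

Under the random peak distribution $\mathcal{RP}(\lhd)$ of Conitzer (2009), a vote is built from the top down. The top candidate is chosen uniformly. The interval of ranked candidates is then repeatedly extended by one candidate to the left or to the right, with a fair coin deciding whenever both moves are possible. Proposition 3.5 gives an explicit form of Theorem 3.11 of Kraiczy & Elkind (2022).

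**Theorem 3.8.** *For $m\ge3$ and $n\ge2$, sampling from $\mathcal{RP}(\lhd)$ gives $2^{1-n}\le f_n\le2^{2-n}$. For every $m$ and every $\delta\in(0,1)$, a sample of $2+\lceil\log_2\frac1\delta\rceil$ votes identifies $\lhd$ with probability at least $1-\delta$.*

*Proof.* For $m\le2$ every profile identifies the axis, so let $m\ge3$. By symmetry, $r=1/2$.

Every inner interval $M$ has $w(M)=1/m$. This is Lemma 3.10 of Kraiczy and Elkind, and we repeat its short induction. For singletons the claim holds by definition. A larger inner interval can be reached from exactly two intervals with one candidate fewer. Both are inner, and each leads to it with probability $1/2$.

There are at most $m^2/2$ proper inner intervals. The sum in Proposition 3.5 is therefore at most $m^{2-n}/2\le2^{1-n}$, and both claims follow. ∎

## 4. Conclusion and Open Problems

A sample can fail to identify its axis only if its votes share a proper interval as a prefix. For the uniform, skewed and random peak distributions, a union bound over these intervals is enough to obtain sample sizes that do not depend on the number of candidates.

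The union bound is less informative for very small samples. For example, the transience argument of Kraiczy and Elkind also shows that, for fixed $p$, four votes succeed with probability bounded away from zero. Their theorem does not require this fact, and our bounds for $\mathcal U_p(\lhd)$ start at five votes. We have not tried to optimize the constant 11 in Corollary 3.7, and we leave its best value open. A further question is whether a comparison like that of Lemma 3.2 can shorten the analysis of mixtures of two axes.

## A. Proof of Corollary 3.7

By Proposition 3.5 we have $f_n\ge q^n$ for all $n\ge1$, so $f_n\le\delta$ forces $n\ge n_0$.

Now let $n=n_0+11$. We have $q^n\le q\cdot q^{n_0}$, $p^n\le2^{-n}/p^2$ and $4pq\ge2p$, so Theorem 3.6 gives
$$f_n\le q\cdot q^{n_0}+\frac{9\cdot2^{-n}}{p^2}.$$
If the last term is at most $p\cdot q^{n_0}$, then $f_n\le q^{n_0}\le\delta$. It thus remains to check that
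$$p^3(2q)^{n_0}\ge\frac9{2^{11}}.$$

If $p\ge1/4$, the left-hand side is at least $1/64$, which suffices.

If $p<1/4$, then $2q>3/2$. Moreover, Bernoulli's inequality gives $1-n_0p\le q^{n_0}\le1/2$, so $p\ge1/(2n_0)$. The left-hand side is therefore at least $(3/2)^{n_0}/(8n_0^3)$. Comparing consecutive terms shows that, over the positive integers, $(3/2)^j/j^3$ is smallest at $j=7$, where it exceeds $1/21$. Hence the left-hand side exceeds $1/168>9/2^{11}$. ∎
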